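\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{asp}{Assumption}
\Crefname{asp}{Assumption}{Assumptions}
\Crefname{prop}{Proposition}{Propositions}
\Crefname{lem}{Lemma}{Lemmas}
\Crefname{cor}{Corollary}{Corollaries}
\Crefname{thm}{Theorem}{Theorems}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bs}{\pmb{s}}
\newcommand{\bt}{\pmb{t}}
\newcommand{\bl}{\pmb{l}}
\newcommand{\bu}{\pmb{u}}
\newcommand{\bz}{\pmb{z}}

\title{Likelihoods for single-catch and removal surveys\\ with censored or missing capture times}
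\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trap that closes on one animal changes the capture hazard of all the others. \citet{baer2026} showed that spatial surveys with such traps still have a tractable likelihood, provided that every capture time is known. They left open the common case in which the times are not recorded.
In this work, we extend their theorem to capture times that are interval-censored or missing. We define an index $\rho$ of competition between captures, equal to zero for exactly timed data, and prove that the likelihood can be computed to any relative accuracy in randomized polynomial time when $\rho$ is bounded below one. This covers sufficiently fine timers, and it covers untimed surveys when hazards are low or density is high.
The threshold is sharp: unless $\mathrm{NP}=\mathrm{RP}$, one cannot be replaced by any larger constant. We also prove that approximating the untimed single-catch likelihood is NP-hard in the standard model with half-normal hazard and uniform density.
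\end{abstract}

\section{Introduction}
\label{s:intro}

Live trapping is a standard way to estimate the density of small mammals. The traps usually hold one animal and are inspected at fixed times, so the surveyor learns which animal was in which trap on each occasion, but not when it entered. Captured animals may be released, as in a spatial capture-recapture (SCR) survey \citep{borchers2008}, or taken out of the population, as in a removal survey \citep{zippin1958}. In both cases animals compete for traps, and traps compete for animals.

This competition has long obstructed likelihood inference. \citet{efford2009} gave likelihoods for proximity detectors and multi-catch traps and left the single-catch case open. Untimed single-catch data are commonly analyzed with the misspecified multi-catch likelihood or by inverse prediction \citep{efford2004,efford2023}. \citet{distiller2015} proposed an estimator that uses capture times. Recently, \citet[Theorem~1]{baer2026} derived the exact likelihood of timed data and showed that it is a product of two-dimensional integrals, one for each animal.

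The product form depends on knowing when each trap closed. As \citet{baer2026} point out, the likelihood of censored data is the integral of their likelihood over the unknown times, and they leave the resulting computational problem to future work. The integral has one dimension for each censored capture and does not factor over animals or occasions. We know of no earlier polynomial-time guarantee for it, and of no earlier proof that it is hard.

Here we provide both. We attach to a survey a competition index $\rho$, show that tractability extends from the timed case $\rho=0$ to $\rho\le1-\eta$ for every $\eta>0$, and show that it does not extend to $\rho\le1+\eta$. The result allows time-varying hazards, unobserved activity centers, any trap layout, and any mixture of timed, coarsely timed and untimed traps.

Several of our tools are classical. Sampling unobserved times is data augmentation \citep{tanner1987}, and estimating an integral as a product of ratios goes back at least to \citet{jerrum1986}. We analyze the sampler by the method of \citet{dobrushin1970}; see \citet{wang2014} for the Wasserstein version and \citet{hayes2006} and \citet{dyer2009} for spectral conditions. The sharpness proof rests on the hardness of the antiferromagnetic Ising model \citep{sly2012,galanis2016}. Our contributions are the bound on how capture times influence each other once activity centers are integrated out, and the reductions that embed hard problems in trapping surveys.

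\Cref{s:setup} describes the model and \Cref{s:lik} states the main theorem. \Cref{s:design} gives explicit conditions under which it applies. \Cref{s:single,s:removal} contain further results for each of the two survey methods, and \Cref{s:disc} is a discussion. The proofs are in the Appendix.

\section{Methodology}

\subsection{Setup}
\label{s:setup}

We use the notation of \citet{baer2026} where possible. There are $N$ animals with activity centers $\bs_1,\dots,\bs_N$ in a planar region $\mathcal E$, and there are $K$ traps. The distance from $\bs$ to trap $k$ is $d_k(\bs)$. Traps are checked and reset at times $0=\tau_0<\tau_1<\dots<\tau_m=\tau$, which divide the study into $m$ occasions.

Let $C_{ik}(t)$ count the captures of animal $i$ in trap $k$ up to time $t$. For $t\in(\tau_{j-1},\tau_j]$, the at-risk indicator $Y_{ik}(t)$ equals one exactly when trap $k$ has made no capture in $(\tau_{j-1},t)$ and animal $i$ is free. In a \emph{single-catch survey}, an animal is free if it has not been caught in $(\tau_{j-1},t)$. In a \emph{removal survey}, it is free if it has not been caught in $(0,t)$.

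Our first assumption restates Assumptions 1--5 of \citet{baer2026} for these two survey methods.

\begin{asp}
\label{asp:model}
The activity centers are i.i.d.\ with density $f$. Given the centers, the processes $C_{ik}$ have no common jumps and have intensities $Y_{ik}(t)\lambda_k(t,\bs_i)$, where $\lambda_k(t,\bs):=\lambda\{t;d_k(\bs)\}$.
\end{asp}

The next assumption replaces their requirement that all capture times be observed.

\begin{asp}
\label{asp:timers}
For each trap, each occasion is either timed exactly or divided into finitely many intervals, called windows, in a way that is fixed in advance. A capture is recorded by its animal, its trap, and either its time or its window.
\end{asp}

\noindent For a trap without a timer, the window is the whole occasion. Label the captured animals $1,\dots,n$ and the censored captures $c=1,\dots,M$, so that $M\le mK$. Capture $c$ involves animal $i_c$ and trap $k_c$ and has window $W_c=(l_c,l_c+w_c)$; endpoints have probability zero and are ignored. Write $\bt=(t_1,\dots,t_M)$ for the unknown times, $W=\prod_cW_c$, and $\bl=(l_1,\dots,l_M)$. The data and $\bt$ together determine every $Y_{ik}$.

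Finally, numerical integration requires some control of the hazard.

\begin{asp}
\label{asp:reg}
Within each occasion, $\lambda_k(t,\bs)$ is continuously differentiable in $t$. There is a constant $\Gamma$ such that $\lambda_k\le\Gamma$ and $|\partial_t\lambda_k|\le\Gamma\lambda_k$.
\end{asp}

\noindent The constant need not be small. It affects only the running time, through $G:=\lceil 1+(N+K)\Gamma\tau\rceil$.

\subsection{Likelihood}
\label{s:lik}

For $\bt\in W$ and $i=1,\dots,N$, define
\begin{equation}
\label{eq:Pi}
P_i(\bt):=\int_{\mathcal E}\Biggl\{\prod_{(k,t)}\lambda_k(t,\bs)\Biggr\}
\exp\Biggl\{-\sum_{k=1}^K\int_0^\tau Y_{ik}(t)\lambda_k(t,\bs)\,\d t\Biggr\}f(\bs)\,\d\bs,
\end{equation}
where the product is over the traps and times at which animal $i$ was caught. We call the sum in the exponent the animal's \emph{exposure}. All uncaptured animals have the same integral, and we use the subscript $0$ for any one of them. We start from the following known representation.

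\begin{lem}[{\citealp[Theorem~1 and Section~5]{baer2026}}]
\label{lem:lik}
If \Cref{asp:model,asp:timers} hold, then the likelihood with the times $\bt$ filled in and the likelihood of the observed data are, respectively,
\begin{equation*}
L^\circ(\bt)=\binom Nn P_0(\bt)^{N-n}\prod_{i=1}^nP_i(\bt)
\qquad\text{and}\qquad
L=\int_W L^\circ(\bt)\,\d\bt .
\end{equation*}
\end{lem}

Under \Cref{asp:reg}, each $\lambda_k(\cdot,\bs)$ is either zero or positive throughout an occasion. Hence $L^\circ$ is either zero or positive throughout $W$. One evaluation tells which, and we consider only the positive case. We extend $L^\circ$ to the boundary of $W$ by continuity.

We now measure how strongly the unknown times interact. Let $\pi_i^{\bt}$ be the probability density proportional to the integrand in \eqref{eq:Pi}. It is the conditional density of $\bs_i$ given the timed data, and we write $\E_i^{\bt}$ and $\Cov_i^{\bt}$ for its mean and covariance. Delaying capture $c$ decreases the logarithm of this integrand at the rate
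\begin{equation}
\label{eq:U}
U_{ic}(\bs):=
\begin{cases}
Y_{ik_c}(t_c)\,\lambda_{k_c}(t_c,\bs), & i\ne i_c,\\[2pt]
\sum_{k}Y_{ik}(t_c)\,\lambda_k(t_c,\bs)-\partial_t\log\lambda_{k_c}(t_c,\bs), & i=i_c .
\end{cases}
\end{equation}
For $c\neq c'$, define
\begin{align*}
A_{cc'}&:=\sup_{\bt\in W:\ t_c=t_{c'}}\Bigl\{\E^{\bt}_{i_c}\lambda_{k_{c'}}(t_c,\cdot)+\E^{\bt}_{i_{c'}}\lambda_{k_c}(t_c,\cdot)\Bigr\},\\
B_{cc'}&:=\sup_{\bt}\Bigl|\sum_{i=1}^N\Cov_i^{\bt}(U_{ic},U_{ic'})\Bigr|,
\qquad
b_c:=\inf_{\bt}\sum_{i=1}^N\E_i^{\bt}U_{ic},
\qquad
\nu_c:=\frac1{\max(2/w_c,\,b_c)} .
\end{align*}
Here $A_{cc'}=0$ if the two windows are disjoint. In the second line, $\bt$ ranges over the points of $W$ at which no two capture times are tied.

The quantity $A_{cc'}$ measures direct competition, since either animal might have entered the other's trap. The quantity $B_{cc'}$ measures indirect competition: one closing time is informative about activity centers, which in turn affect another closing time, possibly on a different occasion. The quantity $\nu_c$ bounds the conditional standard deviation of $t_c$. It is small if the window is short, and also if many animals are near the trap, because the trap then closes early.

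The \emph{competition index} $\rho$ is the spectral radius of the $M\times M$ matrix $R$ with zero diagonal and
\begin{equation*}
R_{cc'}:=\tfrac12\nu_cA_{cc'}+\nu_c^2B_{cc'}\qquad(c\ne c').
\end{equation*}
We set $\rho=0$ when $M=0$. The next lemma explains the definition. In it, $\mathcal W_1$ denotes the Wasserstein distance of order one.

\begin{lem}
\label{lem:influence}
Suppose that \Cref{asp:model,asp:timers,asp:reg} hold. Fix a subinterval of $W_c$ of positive length. Let $\mu_c(\cdot\mid\bt)$ be the distribution on it whose density is proportional to $L^\circ(\bt)$ as a function of $t_c$. Then, for all $\bt,\bt'\in W$,
\begin{equation*}
\mathcal W_1\bigl\{\mu_c(\cdot\mid\bt),\mu_c(\cdot\mid\bt')\bigr\}\le\sum_{c'\ne c}R_{cc'}\,|t_{c'}-t'_{c'}| .
\end{equation*}
\end{lem}

To compute $L$, we begin with windows of width zero, where the timed likelihood applies, and widen them gradually. Put $J=MG$. For $\bu\in(0,1)^M$, let $\bt^j(\bu)$ have coordinates $l_c+(j/J)w_cu_c$, and let $q_j$ be the density proportional to $L^\circ\{\bt^j(\bu)\}$. A telescoping product gives
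\begin{equation}
\label{eq:product}
L=L^\circ(\bl)\Biggl(\prod_{c=1}^Mw_c\Biggr)\prod_{j=0}^{J-1}\E_{q_j}F_j,
\qquad
F_j(\bu):=\frac{L^\circ\{\bt^{j+1}(\bu)\}}{L^\circ\{\bt^{j}(\bu)\}} .
\end{equation}
Our estimate $\widehat L$ replaces each expectation by an average over independent runs of the Gibbs sampler for $q_j$. It accesses the model only through evaluations of $L^\circ$. We can now state the main result.

\begin{thm}
\label{thm:main}
Consider single-catch or removal surveys in which \Cref{asp:model,asp:timers,asp:reg} hold, and let $\eta\in(0,1)$ be given.
\begin{enumerate}
\item[(a)] If $\rho\le1-\eta$, then for any $\varepsilon,\delta\in(0,1)$ the number and length of the runs can be chosen so that
\begin{equation*}
\Pr\bigl(|\log\widehat L-\log L|>\varepsilon\bigr)\le\delta .
\end{equation*}
The expected number of evaluations of $L^\circ$ is $O(1+M^5G^4\eta^{-1}\varepsilon^{-2})$, up to factors logarithmic in $M$, $G$, $1/\eta$, $1/\varepsilon$ and $1/\delta$. The remaining work is also polynomial.
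\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $L$ within a factor of two, with probability at least $3/4$, for all surveys with $\rho\le1+\eta$. This holds even for untimed surveys with one occasion in which $N=K$, $G$ is polynomial in $K$, and $L^\circ$ has a closed form.
\end{enumerate}
\end{thm}

When all captures are timed, \eqref{eq:product} reduces to Theorem~1 of \citet{baer2026} for these survey methods. Part (a) controls the absolute error of the whole log-likelihood, which is the scale that matters for likelihood ratios and profile intervals. Part (b) is a worst-case statement. It shows that the constant in (a) is the best possible, and does not assert that every survey with $\rho>1$ is difficult.

The proof of (a) also covers a Poisson abundance with mean $\mu$. The factor $P_0^{N-n}$ then becomes $\exp\{-\mu(1-P_0)\}$. Accordingly, the uncaptured animals contribute $\mu P_0\E_0^{\bt}U_{0c}$ to the sum defining $b_c$ and $\mu P_0\E_0^{\bt}(U_{0c}U_{0c'})$ to the sum defining $B_{cc'}$, and $n+\mu$ replaces $N$ in $G$.

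\subsection{Timer resolution and trap saturation}
\label{s:design}

In this section we bound $\rho$ by quantities that are easy to calculate. We use the most common form of the hazard.

\begin{asp}
\label{asp:const}
$\lambda_k(t,\bs)=h_k(\bs)$ for bounded functions $h_k$.
\end{asp}

\noindent A positive temporal factor shared by all traps, such as a daily activity cycle, reduces to this case by using its integral as the clock. Define
\begin{equation*}
H:=\sup_{\bs}\sum_kh_k(\bs),\qquad
w:=\max_cw_c,\qquad
Q:=\max_k\sum_{i=1}^n\E_i^{\bl}h_k,\qquad
\beta:=(N-n)\min_c\E_0^{\bl}h_{k_c}.
\end{equation*}
Thus $H$ is the largest total hazard faced by an animal, while $Q$ and $\beta$ describe the pressure on a trap from captured and uncaptured animals. If the hazard vanishes beyond distance $r$, let $\kappa$ be the largest number of traps within distance $2r$ of a trap, itself included. Otherwise let $\kappa=K$.

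\begin{cor}
\label{cor:design}
If \Cref{asp:model,asp:timers,asp:const} hold and $M\ge1$, then $Q\le m\kappa H$ and
\begin{equation}
\label{eq:rhobound}
\rho\le(3mH+Q)\,e^{3mHw}\min\Bigl\{\frac w2,\ \frac{e^{mHw}}{\beta}\Bigr\}.
\end{equation}
In particular, \Cref{thm:main}(a) applies with $\eta=1/5$ under either of the following conditions:
\begin{enumerate}
\item[(i)] $(3mH+Q)\,w\le 3/4$;
\item[(ii)] $(N-n)\min_k\int_{\mathcal E}h_k(\bs)f(\bs)\,\d\bs\ \ge\ 2(3mH+Q)\,e^{4mHw+H\tau}$.
\end{enumerate}
\end{cor}

Condition (i) holds at any hazard level if the timers are fine enough, and it holds without timers if the hazard is low enough. It puts no restriction on $N$. Condition (ii) needs no timers and holds at any hazard level if the density is high enough. Indeed, for a fixed design and fixed $h_k$ and $f$, the bound tends to zero as $N\to\infty$, uniformly over datasets. This is the limit of trap saturation, toward which the multi-catch and inverse-prediction estimators deteriorated in the simulations of \citet{baer2026}.

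For a hazard of bounded range and a given minimum trap spacing, $H$ and $\kappa$ remain bounded as the array is extended. The required timer resolution in (i) and the required trap pressure in (ii) then do not depend on $K$ or on the data, although the dimension of the integral can grow in proportion to $K$.

\subsection{Single-catch traps}
\label{s:single}

The surveys used for \Cref{thm:main}(b) have a hazard designed to reach the threshold exactly. One might therefore hope for a tractable general formula in the standard SCR model. The next result rules this out unless $\mathrm P=\mathrm{NP}$.

\begin{prop}
\label{prop:halfnormal}
There is a constant $\lambda_0$ with the following property. Consider untimed single-catch surveys with two occasions of unit length, uniform density on a square, and hazard $\lambda(t;d)=\lambda_0e^{-d^2/2}$. Given the square, the trap locations, $N$ and the capture histories, it is NP-hard to approximate $L$ within a factor of $e^{n}$. The same is true when $N$ is Poisson with a given mean.
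\end{prop}

The idea is that free animals and open traps cannot remain together for long when the hazard is high. At each trapping station, either all the traps close early or all the resident animals are caught early elsewhere. This divides the stations into two classes, and the likelihood is dominated by the division that leaves the most capture times unconstrained. Finding that division is the maximum cut problem.

\subsection{Removal surveys}
\label{s:removal}

With one occasion, removal and single-catch surveys coincide, so \Cref{thm:main}(b) applies to both. Over several occasions, removal surveys have extra structure. Under \Cref{asp:const}, earlier capture times matter only through the total time for which each trap has been open. For a fixed trap array, this removes the need for any condition on $\rho$.

\begin{prop}
\label{prop:removal}
Consider an untimed removal survey with occasions of equal length in which \Cref{asp:model,asp:const} hold. For $\varepsilon\in(0,1)$, the log-likelihood can be computed deterministically to within $\varepsilon$ using $(2mKG/\varepsilon)^{O(K)}$ arithmetic operations and integrals over $\mathcal E$.
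\end{prop}

\section{Discussion}
\label{s:disc}

\citet{baer2026} showed that trap competition causes no computational difficulty when capture times are known. We have shown that exact times are not necessary for tractability. Polynomially many evaluations of their likelihood suffice whenever the competition index is bounded below one, and no larger threshold is possible unless $\mathrm{NP}=\mathrm{RP}$.

For single-catch traps, this answers the question left by \citet{efford2009} in two parts. The untimed likelihood can be computed to any accuracy in the regimes of \Cref{cor:design}. By \Cref{prop:halfnormal}, no efficient method covers all datasets unless $\mathrm P=\mathrm{NP}$, even in the simplest spatial model. For removal surveys, \Cref{thm:main} and \Cref{prop:removal} give spatial likelihood calculations that, like the method of \citet{zippin1958}, need no timing information beyond the occasion.

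These results are theoretical. We have not implemented the algorithm or evaluated $\rho$ on field data, and neither the running time nor the constants in \Cref{cor:design} have been optimized. We have treated common reset times and have not included random trap failures. The hard datasets are specially constructed, and those in \Cref{prop:halfnormal} contain very distant recaptures. It remains open whether the likelihood is tractable at all parameter values for typical data drawn from the half-normal model.

\appendix
\section{Proofs}

Write $\ell=\log L^\circ$. On a given occasion, animal $i$ is either never at risk at trap $k$, because it was removed earlier, or is at risk until the first of three times: its own capture, the closing of the trap, and the end of the occasion. Hence, on the support of $\pi_i^{\bt}$, which does not depend on $\bt$, the logarithm of the integrand in \eqref{eq:Pi} is Lipschitz in $\bt$. Its partial derivative in $t_c$ is $-U_{ic}$ whenever $t_c$ is not tied with another capture time.

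\Cref{asp:reg} gives $|U_{ic}|\le\Gamma$ for $i\ne i_c$ and $|U_{i_cc}|\le(K+1)\Gamma$. We may therefore differentiate under the integral. Away from ties, and for any bounded function $g$ of $\bs$,
\begin{equation}
\label{eq:score}
\frac{\partial\ell}{\partial t_c}=-\sum_{i=1}^N\E_i^{\bt}U_{ic},
\qquad
\frac{\partial}{\partial t_c}\E_i^{\bt}g=-\Cov_i^{\bt}(U_{ic},g).
\end{equation}
These are versions of the missing-data identities of \citet{louis1982}. They show that $\ell$ is $(N+K)\Gamma$-Lipschitz in each coordinate. The same bounds give
\begin{equation}
\label{eq:crude}
A_{cc'}\le2\Gamma,\qquad B_{cc'}\le(N+K)^2\Gamma^2 .
\end{equation}

\subsection{Proof of \Cref{lem:influence}}

By continuity and the triangle inequality, it suffices to vary one coordinate $y=t_{c'}$, with the coordinates other than $c$ and $c'$ fixed and free of ties. Let $X$ have distribution $\mu_c(\cdot\mid\bt)$, with density $p$. Until the last step, suppose that $y$ is not tied with any of the fixed times.

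We first show that
\begin{equation}
\label{eq:var}
\Var X\le\nu_c^2 .
\end{equation}
The bound $w_c^2/4$ holds for any variable confined to $W_c$. If $b_c>0$, then \eqref{eq:score} gives $(\log p)'\le-b_c$ almost everywhere on the support of $p$, so $\Pr(X>x)\le p(x)/b_c$. The cumulative hazard of $X$ thus has derivative at least $b_c$. It follows that $X$ is a $(1/b_c)$-Lipschitz function of a standard exponential variable. An $a$-Lipschitz map multiplies variance by at most $a^2$, because a variance is half the mean squared difference of two independent copies. Hence $\Var X\le b_c^{-2}$, which proves \eqref{eq:var}.

Next, consider $S(x)=\sum_i\E_i^{\bt}U_{ic'}$ as a function of $x=t_c$. By \eqref{eq:U}, the functions $U_{ic'}$ do not depend on $x$ if $c$ and $c'$ belong to different occasions. If they belong to the same occasion, then $i_c\ne i_{c'}$ and $k_c\ne k_{c'}$, and $x$ enters in exactly two places:
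\begin{itemize}
\item $U_{i_cc'}$ equals $I(x>y)\lambda_{k_{c'}}(y,\bs)$;
\item $U_{i_{c'}c'}$ contains the term $I(x>y)\lambda_{k_c}(y,\bs)$.
\end{itemize}
The densities $\pi_i^{\bt}$ are continuous in $\bt$. So $S$ is continuous except possibly for a jump at $x=y$, of size $a\in[0,A_{cc'}]$. On each side of $y$ it is Lipschitz, and by \eqref{eq:score} its derivative is $-\sum_i\Cov_i^{\bt}(U_{ic},U_{ic'})$ at all but finitely many points. Consequently, for $x\neq y$,
\begin{equation*}
S(x)=a\,I(x>y)+S_1(x),\qquad\text{where $S_1$ is $B_{cc'}$-Lipschitz.}
\end{equation*}

Now let $g$ be $1$-Lipschitz. The function $y\mapsto\E g(X)$ is Lipschitz. By dominated convergence, its derivative is $-\Cov\{g(X),S(X)\}$ at all but finitely many $y$. An indicator has standard deviation at most $1/2$, so the Cauchy--Schwarz inequality and \eqref{eq:var} give
\begin{equation*}
|\Cov\{g(X),S(X)\}|\le\nu_c\bigl(\tfrac12A_{cc'}+\nu_cB_{cc'}\bigr)=R_{cc'} .
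\end{equation*}
Integrating over $y$ and taking the supremum over $g$ proves the lemma, by Kantorovich--Rubinstein duality. \qed

\subsection{Proof of \Cref{thm:main}(a)}

We may suppose that $M\ge1$. The function $\bu\mapsto\ell\{\bt^j(\bu)\}$ is $G$-Lipschitz in each coordinate, and $|\log F_j|\le MG/J=1$. Hence $1/3\le F_j\le3$, and $F_j$ is $6G$-Lipschitz in each coordinate.

\paragraph{One update.}
A step of the sampler chooses $c$ uniformly and redraws $u_c$ from its conditional distribution under $q_j$. Divide $(0,1)$ into $G$ equal cells. On each cell, the unnormalized conditional log-density is within $1/2$ of its value at the midpoint. Rejection sampling from the resulting piecewise constant envelope accepts with probability at least $e^{-1}$. An exact update therefore uses $O(G)$ evaluations of $L^\circ$ on average.

\paragraph{Convergence.}
Run the sampler $\bu$ from any fixed point, together with a stationary copy $\bu'$. Use the same coordinate in both at each step, and couple the new values by their quantiles, which attains the distance $\mathcal W_1$. Let $\pmb\xi$ be the vector with entries $\E|u_c-u_c'|$, and put $\widetilde R_{cc'}=R_{cc'}w_{c'}/w_c$. For $j\ge1$, apply \Cref{lem:influence} to the shortened windows. The common factor $j/J$ cancels, and one step gives, entrywise,
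\begin{equation}
\label{eq:contract}
\pmb\xi_{\rm new}\le(1-1/M)\,\pmb\xi+\widetilde R\,\pmb\xi/M .
\end{equation}
This also holds for $j=0$, since $q_0$ is uniform.

The matrix $\widetilde R$ is similar to $R$, so it has spectral radius $\rho$. By \eqref{eq:crude} and $\nu_c\le w_c/2$, its entries are at most $G^2$. Let $\theta=1-\eta/2$ and
\begin{equation*}
\bz=\sum_{p\ge0}(\widetilde R/\theta)^p\,\pmb 1=\theta(\theta I-\widetilde R)^{-1}\pmb 1 .
\end{equation*}
Then $\bz\ge\pmb 1$ and $\widetilde R\bz\le\theta\bz$. Every eigenvalue of $\theta I-\widetilde R$ has modulus at least $\eta/2$, and every cofactor has modulus at most $(M-1)!\,G^{2(M-1)}$. Cramer's rule therefore gives $\max_cz_c\le(2MG^2/\eta)^M$.

Initially $\pmb\xi\le\bz$. By \eqref{eq:contract}, after $p$ steps we have $\pmb\xi\le\{1-\eta/(2M)\}^p\bz$, and so
\begin{equation*}
|\E F_j(\bu)-\E_{q_j}F_j|\le6GM\,(2MG^2/\eta)^M\,e^{-p\eta/(2M)} .
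\end{equation*}
This is at most $\varepsilon/(12J)$ for some $p=O[M^2\eta^{-1}\log\{2MG/(\eta\varepsilon)\}]$.

\paragraph{Averaging.}
For each $j$, average $F_j$ over the final states of $O\{J^2\varepsilon^{-2}\log(2J/\delta)\}$ independent runs. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every average is within $\varepsilon/(12J)$ of its mean. It is then within $\varepsilon/(6J)$ of $\E_{q_j}F_j\ge1/3$. Its relative error is at most $\varepsilon/(2J)$, so the error in its logarithm is at most $\varepsilon/J$. Summing over $j$ in \eqref{eq:product} gives the stated accuracy. Multiplying the numbers of stages, runs, steps and evaluations per step gives the stated cost. \qed

\medskip
Exact arithmetic is not essential. An absolute error $\zeta\le1$ in $\ell$ changes each conditional distribution by $O(\zeta)$ in total variation and each $\log F_j$ by at most $2\zeta$. Thus $\zeta$ need only be small compared with $\varepsilon/J$ and with $\delta$ divided by the total number of updates. Since $\ell$ is Lipschitz, this also covers rounding the times.

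\subsection{Proof of \Cref{thm:main}(b)}

We use the following theorem \citep[Theorem~2 with zero field]{sly2012}, proved independently by \citet{galanis2016}. Fix $\Delta\ge3$ and $a>0$ with $(\Delta-1)\tanh(a/4)>1$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial randomized approximation scheme for
\begin{equation*}
Z=\sum_{y\in\{-1,1\}^n}\exp\Bigl(-\frac a4\sum_{uv}y_uy_v\Bigr)
\end{equation*}
on $\Delta$-regular graphs with vertices $1,\dots,n$, where $\sum_{uv}$ runs over the edges.

Since $\Delta\operatorname{artanh}\{1/(\Delta-1)\}\to1$ as $\Delta\to\infty$, we can choose $\Delta$ and a rational $a$ that also satisfy $\Delta a/4<1+\eta$. Take a $\Delta$-regular graph with $n$ large. Implied constants below depend only on $\Delta$ and $a$.

\paragraph{The survey.}
There is one occasion, $(0,1]$. Put $\gamma=n^2$ and $\omega=e^{a\Delta/2}$, and define
\begin{equation*}
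q(t)=\frac{\gamma\{e^{-\gamma t}+\omega e^{-\gamma(1-t)}\}}{(1+\omega)(1-e^{-\gamma})},
\qquad
\alpha(t)=\frac{q(t)}{2-\int_0^tq}.
\end{equation*}
Then $q$ is a density on $(0,1)$ with $e^{-\gamma}\le q\le2\gamma$, and
\begin{equation*}
\alpha(t)\exp\Bigl(-\int_0^t\alpha\Bigr)=\frac{q(t)}2,\qquad
\alpha\le2\gamma,\qquad
\Bigl|\frac{\alpha'}{\alpha}\Bigr|=\Bigl|\frac{q'}q+\alpha\Bigr|\le3\gamma .
\end{equation*}

For $u,v=1,\dots,n$, place trap $u$ at $(-u,0)$, and let patch $v$ be the disc of radius $1/4$ centered at $(nv,0)$. Let $f$ be uniform on each patch and zero elsewhere, with mass $p_v\propto e^{-2\gamma v}$ on patch $v$. The distance from any point of patch $v$ to trap $u$ rounds to $nv+u$, which determines the pair $(u,v)$. We may therefore define $\lambda(t;d)$ so that the hazard from patch $v$ to trap $u$ is
\begin{equation*}
\alpha(t)\ \text{ if }u=v,\qquad
a\ \text{ if $u<v$ and $uv$ is an edge},\qquad
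0\ \text{ otherwise.}
\end{equation*}
\Cref{asp:reg} holds with $\Gamma=3\gamma$. Let $N=K=n$, and let the data say that animal $v$ was caught in trap $v$, for every $v$. Each $P_v(\bt)$ is an explicit sum over patches.

\paragraph{Its index.}
Patch $v$ contributes
\begin{equation}
\label{eq:patch}
\tfrac12\,p_v\,q(t_v)\exp\Bigl\{-a\sum_{u<v:\ uv\text{ an edge}}\min(t_u,t_v)\Bigr\}\ \ge\ \tfrac12\,p_v\,e^{-\gamma-a\Delta}
\end{equation}
to $P_v(\bt)$. The only other patches that contribute are those of neighbors $v'>v$, and together they contribute at most $\Delta a\,p_ve^{-2\gamma}$. Hence, uniformly in $\bt$, the density $\pi_v^{\bt}$ puts mass $1-O(e^{-\gamma})$ on patch $v$.

The hazards and the functions in \eqref{eq:U} are constant on each patch and are bounded by a polynomial in $n$. It follows that
\begin{equation*}
A_{uv}\le a\,I(uv\text{ is an edge})+n^{O(1)}e^{-\gamma},\qquad B_{uv}\le n^{O(1)}e^{-\gamma}.
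\end{equation*}
As $\nu_u\le1/2$, every row sum of $R$ is at most $\Delta a/4+o(1)$. Thus $\rho\le1+\eta$ for large $n$.

\paragraph{Its likelihood.}
By \eqref{eq:patch}, with $T_1,\dots,T_n$ independent and of density $q$,
\begin{equation*}
L=\{1+o(1)\}\,2^{-n}\Bigl(\prod_vp_v\Bigr)\,\E\exp\Bigl\{-a\sum_{uv}\min(T_u,T_v)\Bigr\}.
\end{equation*}
We can write $T_v=|X_v-\xi_v|$, where $X_v$ is Bernoulli with odds $\omega$, the variable $\xi_v$ is exponential with rate $\gamma$ conditioned to lie in $(0,1)$, and all these variables are independent. Then
\begin{equation*}
\Bigl|\sum_{uv}\{\min(T_u,T_v)-X_uX_v\}\Bigr|\le\Delta\sum_v\xi_v,
\qquad
\E e^{\pm a\Delta\xi_v}=1+O(n^{-2}).
\end{equation*}
Replacing each minimum by $X_uX_v$ therefore changes the expectation by a factor $1+O(1/n)$. By the choice of $\omega$ and the substitution $y_v=2x_v-1$,
\begin{equation*}
(1+\omega)^n\,\E\exp\Bigl(-a\sum_{uv}X_uX_v\Bigr)
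=\sum_{x\in\{0,1\}^n}\exp\Bigl\{\frac a2\sum_{uv}(x_u+x_v-2x_ux_v)\Bigr\}
=e^{a\Delta n/8}Z .
\end{equation*}

So $L$ equals $\{1+o(1)\}Z$ times an explicit constant, and an approximation of $L$ within a factor of two gives one of $Z$ within a factor of three. Apply this to $k$ disjoint copies of any $\Delta$-regular graph, with $k$ large, and take the $k$th root. The result approximates the partition function of that graph within a factor $3^{1/k}$, in time polynomial in $k$ and the size of the graph. This is a fully polynomial randomized approximation scheme, so $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of \Cref{cor:design}}

If a captured animal has $\E_i^{\bl}h_k>0$ and the hazard has range $r$, then that animal was caught within distance $2r$ of trap $k$. With or without a bounded range, there are thus at most $m\kappa$ such animals, and $Q\le m\kappa H$.

Put $x=mHw$ and $\beta_c=(N-n)\E_0^{\bl}h_{k_c}$. Moving from $\bl$ to $\bt$ lengthens each at-risk period on each occasion by between $0$ and $w$. Every exposure therefore increases by between $0$ and $x$, and
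\begin{equation}
\label{eq:compare}
e^{-x}\pi_i^{\bl}\le\pi_i^{\bt}\le e^{x}\pi_i^{\bl}.
\end{equation}
All $U_{ic}$ are nonnegative under \Cref{asp:const}, and $U_{0c}=h_{k_c}$. Hence $b_c\ge e^{-x}\beta_c$, so that $\nu_c\beta_c\le e^x$.

The captures on one occasion involve distinct traps and distinct animals. Together with \eqref{eq:compare}, this gives
\begin{equation*}
\sum_{c'}A_{cc'}\le e^x(H+Q).
\end{equation*}

To bound $B$, let $V_{ic}=h_{k_c}$ for $i\ne i_c$ and $V_{i_cc}=H$, so that $0\le U_{ic}\le V_{ic}$. Each trap and each animal is involved in at most $m$ captures. So $\sum_cV_{ic}$ is at most $2mH$ for a captured animal and at most $mH$ for an uncaptured one. By \eqref{eq:compare},
\begin{equation*}
|\Cov_i^{\bt}(U_{ic},U_{ic'})|\le e^{2x}\bigl\{\E_i^{\bl}(V_{ic}V_{ic'})+\E_i^{\bl}V_{ic}\,\E_i^{\bl}V_{ic'}\bigr\}.
\end{equation*}
Summing over $c'$ and $i$ gives
\begin{equation*}
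\sum_{c'}B_{cc'}\le2mHe^{2x}\{2(H+Q)+\beta_c\}.
\end{equation*}

We now use $\nu_c\le w/2$, $\nu_c\beta_c\le e^x$ and $1/2+2x\le e^x$ to obtain
\begin{equation*}
\sum_{c'}R_{cc'}\le\nu_c\Bigl\{(H+Q)\bigl(\tfrac12e^x+2xe^{2x}\bigr)+2mHe^{3x}\Bigr\}\le\nu_c\,e^{3x}(3mH+Q).
\end{equation*}
The spectral radius is at most the largest row sum, which proves \eqref{eq:rhobound}.

Under (i), we have $3x\le3/4$, so $\rho\le\frac38e^{3/4}<\frac45$. Under (ii), we use $\pi_0^{\bl}\ge e^{-H\tau}f$ to get $\beta\ge2(3mH+Q)e^{4x}$, so $\rho\le1/2$. \qed

\subsection{Proof of \Cref{prop:halfnormal}}

There is a constant $c_0>0$ such that it is NP-hard to estimate the maximum cut of a graph of maximum degree three to within $c_0$ times its number of edges \citep{berman1999,alimonti2000}. Take such a graph, without isolated vertices, and let $\chi$ be the size of its maximum cut. Replace each edge by two opposite arcs, and label the arcs $i=1,\dots,n$. The number of arcs leaving a set of vertices is the size of the corresponding cut. Write $T=\lambda_0$, an integer to be chosen large.

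\paragraph{The survey.}
Let $N=n$ and $K=2n$. Let $D\ge2$ be the least integer with $2KTe^{-(D-1)^2/2}\le1$. Number the vertices, and give vertex $v$ the station $\bz_v=D(v,v^2)$. For an arc $i$ from $v$ to $v'$, place an \emph{inner} trap at $\bz_{v'}$ and an \emph{outer} trap at $2\bz_v-\bz_{v'}$. Several traps may share a location. The data say that animal $i$ was caught in its outer trap on the first occasion and in its inner trap on the second. Let $\mathcal E$ be a square containing all traps and the unit disc around each station.

No station is the midpoint of two others, because the stations lie on a parabola. So no outer trap is at a station. All traps lie in $D\mathbb Z^2$. Each station therefore has between one and three inner traps, and all other traps are at least $D$ away from it.

The product of the two capture hazards of animal $i$ is
\begin{equation*}
T^2\exp(-\|\bz_v-\bz_{v'}\|^2)\exp(-\|\bs-\bz_v\|^2).
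\end{equation*}
Let $\pmb S_i$ have density $\pi^{-1}\exp(-\|\bs-\bz_v\|^2)$ on the plane. Let $t_i'$ and $t_i$ be the capture times of animal $i$, measured from the start of the first and second occasions. Let $X_i$ be its exposure when its center is $\pmb S_i$. Then $L$ is an explicit constant times
\begin{equation*}
\mathcal I=\int_{(0,1)^{2n}}\prod_{i=1}^n\E\bigl\{I(\pmb S_i\in\mathcal E)\,e^{-X_i}\bigr\}\,\d\bt'\,\d\bt .
\end{equation*}
We will show that
\begin{equation}
\label{eq:sandwich}
e^{-8n}\,T^{\chi-2n}\le\mathcal I\le(2+2\log T)^n\,T^{\chi-2n}.
\end{equation}

\paragraph{Lower bound.}
Choose a vertex set with $\chi$ arcs leaving it. Restrict every $t_i'$ to $(0,1/T)$, and do the same for $t_i$ unless arc $i$ leaves the set. This region has volume $T^{\chi-2n}$. Also restrict $\pmb S_i$ to the unit disc around the station $\bz_v$ at the tail of arc $i$, an event of probability $1-e^{-1}>e^{-1}$.

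An arc into $v$ and an arc out of $v$ cannot both leave the set. Hence, on each occasion, animal $i$ is at risk at each trap located at $\bz_v$ for at most time $1/T$. These traps contribute at most $6$ to $X_i$. All other traps together contribute at most $1$, by the choice of $D$. Each factor of the integrand is thus at least $e^{-8}$.

\paragraph{Upper bound.}
Let $\bar t_v$ be the largest $t_i$ among the arcs into $v$. For an arc $i$ with tail $v$, put $y_i=\min(t_i,\bar t_v)$ and $g_i=\exp(-\|\pmb S_i-\bz_v\|^2/2)$. Some trap at $\bz_v$ is open throughout the first occasion and until time $\bar t_v$ of the second. Therefore $X_i\ge Tg_i(t_i'+y_i)$.

The variable $\|\pmb S_i-\bz_v\|^2$ is standard exponential, so $g_i$ has density $2g$ on $(0,1)$. With $\phi(t)=\log\max(1,Tt)$, it follows that
\begin{equation*}
\int_0^1\E e^{-Tg_i(t_i'+y_i)}\,\d t_i'\le\frac2T\int_0^1e^{-Tgy_i}\,\d g\le\frac2T\,e^{-\phi(y_i)} .
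\end{equation*}
Next,
\begin{equation*}
\sum_i\{\phi(t_i)-\phi(y_i)\}=\int_0^{\log T}\#\bigl\{i:\ \phi(\bar t_{\mathrm{tail}(i)})\le r<\phi(t_i)\bigr\}\,\d r\le\chi\log T .
\end{equation*}
The inequality holds because $t_i\le\bar t_{\mathrm{head}(i)}$, so every arc counted at level $r$ leaves the set $\{v:\phi(\bar t_v)\le r\}$. Consequently,
\begin{equation*}
\mathcal I\le\Bigl(\frac2T\Bigr)^nT^{\chi}\Bigl(\int_0^1e^{-\phi(t)}\,\d t\Bigr)^n
=\Bigl(\frac2T\Bigr)^nT^{\chi}\Bigl(\frac{1+\log T}T\Bigr)^n,
\end{equation*}
which completes the proof of \eqref{eq:sandwich}.

\paragraph{Conclusion.}
By \eqref{eq:sandwich}, an estimate of $\log L$ with error at most $2n$ determines $\chi$ with error at most
\begin{equation*}
n\,\{10+\log(2+2\log T)\}/\log T .
\end{equation*}
For a sufficiently large constant $T$, this is less than $c_0n/2$, and $n/2$ is the number of edges. This proves the claim for fixed $N$.

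If $N$ is Poisson with mean $n$, the timed likelihood is $(n^n/n!)\exp\{-n(1-P_0)\}\prod_{i\le n}P_i$. Its integral lies between $e^{-n}(n^n/n!)L$ and $(n^n/n!)L$. Approximating it within a factor $e^n$ therefore estimates $\log L$ within $2n$, and the same conclusion follows. \qed

\subsection{Proof of \Cref{prop:removal}}

Let $o_{jk}$ be the length of time for which trap $k$ is open on occasion $j$. Let $\pmb o_j=(o_{j1},\dots,o_{jK})$ and $\pmb O_j=\pmb o_1+\dots+\pmb o_j$, with $\pmb O_0=\pmb 0$. An animal caught in trap $k$ on occasion $j$ has exposure
\begin{equation*}
\sum_{k'}h_{k'}(\bs)\{O_{j-1,k'}+\min(o_{jk},o_{jk'})\},
\end{equation*}
and an uncaptured animal has exposure $\sum_{k'}h_{k'}(\bs)O_{mk'}$. Thus $P_0$ is a function of $\pmb O_m$. The product of the $P_i$ over the animals caught on occasion $j$ is a function $\Phi_j(\pmb O_{j-1},\pmb o_j)$.

Divide each occasion into $p=\lceil mKG/\varepsilon\rceil$ equal cells, and round each capture time up to the end of its cell. This changes $\ell$ by at most $MG/p\le\varepsilon$, so the corresponding Riemann sum is within a factor $e^{\varepsilon}$ of $L$. To evaluate the sum, put $\Psi_0(\pmb O)=I(\pmb O=\pmb 0)$ and
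\begin{equation*}
\Psi_j(\pmb O)=\sum_{\pmb o}\Psi_{j-1}(\pmb O-\pmb o)\,\Phi_j(\pmb O-\pmb o,\pmb o),
\end{equation*}
where $\pmb o\le\pmb O$ ranges over the rounded vectors compatible with the captures on occasion $j$. There are at most $p^K$ of these. The Riemann sum equals
\begin{equation*}
\binom Nn\Bigl(\frac{\tau}{mp}\Bigr)^M\sum_{\pmb O}\Psi_m(\pmb O)\,P_0(\pmb O)^{N-n}.
\end{equation*}
At each of the $m$ stages, $\pmb O$ takes at most $(mp+1)^K$ values, and each value of $\Phi_j$ requires at most $K$ integrals over $\mathcal E$. This gives the stated cost. \qed

\end{document}
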